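\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{defi}{Definition}[section]
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{coll}{Corollary}[section]
\newtheorem{rema}{Remark}[section]
\newtheorem{cond}{Condition}
\newtheorem{lemm}{Lemma}
\renewcommand{\thelemm}{S\arabic{lemm}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\bf The Optimality Threshold of Multifold Cross-Validation Model Averaging for Generalized Additive Partial Linear Models with Bounded Linear Predictors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For generalized additive partial linear models, model averaging by multifold cross-validation (CV) is known to be asymptotically optimal when the oracle Kullback--Leibler risk $\xi_n$ dominates $n^{1/2}$ times the largest model dimension times a power of the number $M$ of candidates. We determine how large $\xi_n$ has to be. We assume a canonical link, true and pseudo-true linear predictors in a compact interval $\Theta$, balanced leverages and folds, and growth limits on the dimensions, the fold size and $\log M$. Then CV is asymptotically optimal as soon as $\xi_n/\psi_n\to\infty$, where $\psi_n=M$ if $M\le n^a$ and $\psi_n=n^a\{\log(eM/n^a)\}^{1-a}$ otherwise. Conversely, if $M\to\infty$, there are problems with $\xi_n\asymp\psi_n$ over which no weight choice is uniformly optimal. The exponent $a\in[1/3,1/2]$ is identified for every one-parameter exponential family and every $\Theta$. It equals $1/3$ for normal, Poisson and gamma responses. For logistic regression with $\Theta=[-B,B]$ there is a phase transition: $a$ equals $1/3$, $2/5$ or $1/2$ according as $B\tanh(B/2)$ is less than, equal to or greater than $2$.
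\end{abstract}

\section{Introduction}

A generalized additive partial linear model (GAPLM) lets some covariates act on an exponential family response through unknown smooth functions and lets the others act linearly. A spline fit of such a model (Wang et al., 2011) requires a choice of covariates and knots. Model averaging (MA) replaces this choice by a weighted combination of $M$ candidate fits. Following Hansen (2007), a data-driven weight vector is called asymptotically optimal if its loss, divided by the loss of the best weight vector, tends to one in probability.

Weights are often chosen by cross-validation (CV), as in Hansen and Racine (2012) for linear models and Ando and Li (2017) for generalized linear models. Chen, Liao, Xu and Yang (2022) introduced multifold CV weights for GAPLMs. Their main result, Theorem 3.1, gives asymptotic optimality in Kullback--Leibler (KL) loss for folds of size $O(n^{1/2})$, provided that
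\begin{equation}\label{old}
M^{1/(2C^*)}D\,n^{1/2}/\xi_n\to0 .
\end{equation}
Here $D$ is the largest candidate dimension, $C^*$ is a fixed moment index, and $\xi_n$ is the smallest KL risk over all weights, summed over the $n$ observations. A requirement of at least $\xi_n/n^{1/2}\to\infty$, for the relevant version of the oracle risk, also appears in Zhang et al.\ (2016) and in the later general theories of Yu, Zhang and Liang (2025, Assumption 4) and Wan, Fang and Jiang (2025, Assumption 6). This is restrictive for GAPLMs, where a single good spline candidate can make $\xi_n=O(n^{1/5})$.

More is known for squared loss and linear fits. Zhang (2021) proved optimality of Mallows weights when $M^2/\xi_n\to0$, and Peng, Li and Yang (2025) obtained much weaker conditions for nested models. Peng (2026) showed that Mallows weights for affine estimators have minimax regret of order $M$ when $M\le n^{1/2}$, and $\{n\log(eM/n^{1/2})\}^{1/2}$ otherwise. This is also the rate of convex aggregation for a deterministic dictionary (Tsybakov, 2003; see Rigollet, 2012, for KL loss). These results do not cover nonlinear maximum likelihood fits computed from the data that also choose the weights. They also leave open whether $n^{1/2}$ is the true barrier for such fits, which are tied to the truth by their score equations.

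We show that the answer depends on the response distribution and on the range of the linear predictor. Under the boundedness, balance and growth conditions of Section 3, our contributions are the following.
\begin{enumerate}
\item For the estimator of Chen et al.\ (2022), we replace \eqref{old} by $\xi_n/(\psi_n+\Delta_n)\to\infty$ and give a rate for the loss ratio. Here $\psi_n\le M$ is the threshold in the abstract. The term $\Delta_n$ can be dropped when $D(m+D)\log^4(nM)=O(n)$, where $m$ is the fold size. The candidates need not be nested or misspecified.
\item For every exponential family and compact range, we prove that $\psi_n$ is sharp in the worst case when $M\to\infty$, including its logarithmic factor. The lower bound applies to all data-driven weights.
\item We compute the exponent of $\psi_n$ from the convexity of the functions $(\lambda_1+\lambda_2u)b'(u)$, where $b$ is the cumulant function. For Poisson responses it is always $1/3$. For binary responses and a symmetric range, it jumps from $1/3$ to $1/2$ when the range of success probabilities grows past approximately $[0.083,0.917]$, and it is $2/5$ at the critical range.
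\end{enumerate}

Section 2 describes the procedure and defines the index that governs the threshold. Section 3 states the results and Section 4 concludes. All proofs are in the Supplementary Material that follows.

\section{Model Averaging and a Convexity Index}

Let $y_1,\ldots,y_n$ be independent, and let $y_i$ have density $\exp[\{y\eta_i-b(\eta_i)\}/\phi]$ with respect to a fixed nondegenerate measure. The dispersion $\phi$ is known and the covariates are nonstochastic. In a GAPLM,
$$
\eta_i=\beta_0+\sum_{j=1}^{d_1}f_j(x_{ij})+\sum_{j=d_1+1}^p\beta_jx_{ij}.
$$
Write $\eta=(\eta_1,\ldots,\eta_n)^\T$, $\mu=b'(\eta)$ and $\eps=y-\mu$, where functions act coordinatewise. Fix nondegenerate compact intervals $\Theta$ and $\Theta'$ in the interior of the natural parameter space, with $\Theta$ in the interior of $\Theta'$.

\subsection{Candidate Models and Weight Choice}

There are $M\ge2$ candidates. The $k$th has an $n\times D_k$ design matrix $Z_k$ of full column rank, made up of an intercept, spline bases for some covariates, and linear terms for others. Nothing below depends on the columns being splines. Let $P_k$ be the orthogonal projection onto the column space of $Z_k$, and let $D=\max_kD_k$.

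Let $\hat\eta_k$ be the maximum likelihood fit of $\eta$ in this space. Split $\{1,\ldots,n\}$ into $K\ge2$ folds of size $m=n/K$. On each fold, let $\tilde\eta_k$ agree with the fit computed without that fold. For $w$ in the simplex $\W=\{w\in[0,1]^M:\sum_kw_k=1\}$, put $\hat\eta(w)=\sum_kw_k\hat\eta_k$ and $\tilde\eta(w)=\sum_kw_k\tilde\eta_k$. The weight vector $\hat w$ of Chen et al.\ (2022) is any maximizer over $\W$ of
$$
CV(w)=\phi^{-1}\sum_{i=1}^n\{y_i\tilde\eta_i(w)-b(\tilde\eta_i(w))\}.
$$

\begin{rema}
For discrete responses a maximum likelihood estimate may fail to exist, so a convention is needed to define risks. We maximize each likelihood subject to all $n$ fitted values lying in $\Theta'$. Under our conditions, all these constraints are inactive with probability at least $1-n^{-1}$ for large $n$ (Lemma \ref{expansion}). The optimality results therefore also hold for the unconstrained fits.
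\end{rema}

\subsection{The Convexity Index}

Define the planar curves
$$
G(u)=b'(u)(1,u)^\T,\qquad \gamma(u)=G''(u)=\big(b'''(u),\ 2b''(u)+ub'''(u)\big)^\T .
$$
Both are real analytic, and $\gamma$ never vanishes because $b''>0$.

\begin{defi}\label{index}
The convexity index $\nu=\nu(b,\Theta)\in\{2,3,\ldots,\infty\}$ is defined as follows.
\begin{enumerate}
\item[(i)] If $\lambda^\T\gamma>0$ on $\Theta$ for some $\lambda\in\mathbb R^2$, then $\nu=2$.
\item[(ii)] If no $\lambda\ne0$ satisfies $\lambda^\T\gamma\ge0$ on $\Theta$, then $\nu=\infty$.
\item[(iii)] Otherwise, take orthonormal $\lambda,\lambda_\perp$ with $\gamma_1=\lambda^\T\gamma\ge0$ on $\Theta$, and put $\gamma_2=\lambda_\perp^\T\gamma$. Let $\mathcal Z_+$ and $\mathcal Z_-$ be the sets of zeros of $\gamma_1$ in $\Theta$ at which $\gamma_2>0$ and $\gamma_2<0$, respectively. Let $j_\pm$ be the largest multiplicity of a zero in $\mathcal Z_\pm$. Then $\nu=2+\min(j_+,j_-)$.
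\end{enumerate}
\end{defi}

Case (iii) is well defined. Both sets $\mathcal Z_\pm$ are nonempty, since otherwise adding a small multiple of $\gamma_2$ to $\gamma_1$ would give case (i). Hence $\gamma_2$ vanishes somewhere in $\Theta$, and $\gamma_1>0$ there. So $\gamma_1$ has finitely many zeros, each of finite multiplicity. Any admissible $\lambda$ must be orthogonal to $\gamma$ at these zeros, so the unit vector $\lambda$ is unique.

With $a=1/2$ when $\nu=\infty$, define
\begin{equation}\label{psi}
a=\frac{\nu-1}{2\nu-1},\qquad L=\max\{1,\log(eM/n^a)\},\qquad \psi_n=\min\{M,\ n^aL^{1-a}\}.
\end{equation}
The minimum equals $M$ if $M\le n^a$ and equals $n^aL^{1-a}$ otherwise.

\section{Theoretical Results}

Let $\LL(u)=\sum_i\{b(u_i)-b(\eta_i)-b'(\eta_i)(u_i-\eta_i)\}$. The KL loss and the oracle risk are
$$
KL(w)=\phi^{-1}\LL(\hat\eta(w)),\qquad \xi_n=\inf_{w\in\W}E\{KL(w)\}.
$$
The pseudo-true vector $\eta_k^0$ is the minimizer of $\LL$ over the column space of $Z_k$. For a fold $I$, let $P_{k,II}$ be the corresponding diagonal block of $P_k$, and let $[v]_I$ be the vector $v$ with its coordinates outside $I$ set to zero. We write $\|\cdot\|$ for the Euclidean or operator norm and $\ell=\log(nM)$. Limits are taken as $n\to\infty$. The positive constants $c$ and $C$ do not depend on $n$, $k$, $I$ or $w$.

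\subsection{Asymptotic Optimality}

\begin{cond}\label{c1}
Each $\eta_k^0$ exists, and all coordinates of $\eta,\eta_1^0,\ldots,\eta_M^0$ lie in $\Theta$.
\end{cond}
\begin{cond}\label{c2}
$\max_i(P_k)_{ii}\le CD_k/n$ for every $k$.
\end{cond}
\begin{cond}\label{c3}
For every $k$ and every fold $I$,
$$
\|P_{k,II}\|\le\min\{C(m+D\ell)/n,\ 1-c\},\qquad \|P_k[\mu-b'(\eta_k^0)]_I\|^2\le CD_k\ell/K .
$$
\end{cond}
\begin{cond}\label{c4}
$D=O(n^{1/2})$, $\ell=o(n^{1/4})$ and $D^2\ell^2=o(nK)$.
\end{cond}

Condition \ref{c1} specifies the range on which the index is computed. Bounded true and pseudo-true values are also assumed by Yu, Zhang and Liang (2025). Condition \ref{c2} is the leverage condition of Li (1987). Condition \ref{c4} holds for polynomially many candidates whenever $D=o(n^{1/2})$ and $m=O(n^{1/2})$, which is the regime of Chen et al.\ (2022). It also permits fixed $K$ and superpolynomial $M$. Condition \ref{c3} says that no fold is atypical, and it can be enforced by shuffling the observations.

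\begin{prop}\label{folds}
Under Conditions \ref{c1}, \ref{c2} and \ref{c4}, Condition \ref{c3} holds for every partition if $m\le\ell$ and $n$ is large. For arbitrary $m$, it holds with probability tending to one if the partition is drawn uniformly at random.
\end{prop}

The effect of deleting a fold and of the nonlinearity of the fits is measured by
$$
\kappa_n=\frac{D(m+D)\ell^4}{n},\qquad \Delta_n=\min\{M\kappa_n,\ (D\kappa_n)^{1/2}\}.
$$

\begin{theo}\label{upper}
Suppose that Conditions \ref{c1}--\ref{c4} hold and $\xi_n/(\psi_n+\Delta_n)\to\infty$. Then
$$
\frac{KL(\hat w)}{\inf_{w\in\W}KL(w)}=1+O_p\bigg\{\Big(\frac{\psi_n+\Delta_n}{\xi_n}\Big)^{1/2}\bigg\}.
$$
If $\kappa_n=O(1)$, then $\Delta_n=O(\psi_n)$, so that $\xi_n/\psi_n\to\infty$ suffices.
\end{theo}

\begin{rema}
Our conditions concern the design and the range, whereas Chen et al.\ (2022) assume convergence rates and moment bounds for the estimators. We do not claim that their conditions imply Conditions \ref{c1}--\ref{c3}. The gain is in the requirement on $\xi_n$. We always have $\psi_n\le C(n\log M)^{1/2}$ and $\Delta_n\le CD\ell^2$, so \eqref{old} implies our requirement. In their regime for $D$, $m$ and $M$, we have $\Delta_n\le C\min(M\log^4n,\ n^{1/4}\log^2n)$.
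\end{rema}

For spline candidates, the requirement on $\xi_n$ can often be verified from the variance alone.

\begin{coll}\label{spline}
Suppose that Conditions \ref{c1}--\ref{c4} hold, $\kappa_n=O(1)$, and $M^2=o(J_n)$ for some sequence $J_n$. If there are candidates with $D_k<J_n$, suppose that the squared distance from $\eta$ to the span of all their columns is at least $cn$. Then $KL(\hat w)/\inf_{w\in\W}KL(w)\to1$ in probability.
\end{coll}

A typical case has fixed $p$, all subsets of covariates as candidates, cubic splines with about $n^{1/5}$ equally spaced knots, and a truth that is not linear. If the $f_j$ are twice continuously differentiable, the full model gives $\xi_n=O(n^{1/5})$. Corollary \ref{spline} allows this, whereas \eqref{old} would need $\xi_n/n^{7/10}\to\infty$.

\subsection{Sharpness of the Threshold}

\begin{theo}\label{lower}
Fix the exponential family, $\Theta$ and $T>1$. Let $M\to\infty$ with $\log M=o(n^{1/4})$. For all large $n$ there are $M$ candidates, each with an intercept and one covariate, and a finite set $\mathcal H_n$ of true predictors, each linear in $M+2$ covariates, with the following properties.
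\begin{enumerate}
\item[(i)] Uniformly over $\eta\in\mathcal H_n$, Conditions \ref{c1}--\ref{c4} hold with $m=1$, $\kappa_n\to0$, and $\xi_n\asymp\psi_n$ with constants depending on $T$.
\item[(ii)] Every data-driven weight vector $\check w\in\W$ satisfies
$$
\max_{\eta\in\mathcal H_n}P_\eta\Big\{KL(\check w)\ge T\inf_{w\in\W}KL(w)\Big\}\ge\frac12 .
$$
\end{enumerate}
\end{theo}

Thus $\psi_n$ cannot be replaced in Theorem \ref{upper} by a sequence of smaller order, whatever criterion is used. This is a worst-case statement. Special collections, such as nested least squares models, can have a smaller threshold (Peng, Li and Yang, 2025).

\subsection{The Threshold for Common Families}

\begin{prop}\label{families}
Let $\Theta=[\theta_-,\theta_+]$ and $\varphi(u)=u-2\coth(u/2)$.
\begin{enumerate}
\item[(i)] For the normal, Poisson, gamma, inverse Gaussian and negative binomial families with canonical link, $a=1/3$.
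\item[(ii)] For the Bernoulli family, $a=1/3$ if $0\notin(\theta_-,\theta_+)$. If $\theta_-<0<\theta_+$, then $a=1/3$, $2/5$ or $1/2$ according as $\varphi(\theta_+)-\varphi(\theta_-)$ is negative, zero or positive.
\end{enumerate}
\end{prop}

For example, take logistic regression with $\Theta=[-B,B]$ and $M\asymp n^r$ for some $r>1/2$. Let $B^*\approx2.399$ solve $B\tanh(B/2)=2$. Then
$$
\psi_n\asymp\begin{cases}
n^{1/3}(\log n)^{2/3},&B<B^*,\\
n^{2/5}(\log n)^{3/5},&B=B^*,\\
n^{1/2}(\log n)^{1/2},&B>B^*.
\end{cases}
$$

\begin{rema}
Weights are hard to estimate when many strongly biased candidates have a nearly unbiased average. If some nontrivial function $(\lambda_1+\lambda_2u)b'(u)$ is convex on $\Theta$, the score equations limit this cancellation (Lemma \ref{geometry}). If there is no such function, biases of constant size can cancel exactly. This mechanism and the matching construction are the new parts of the proofs. The remaining tools are borrowed. We use Maurey's sampling argument, which Bellec (2018) and Peng (2026) applied to affine estimators, and sparse packings with Fano's inequality, in the manner of the aggregation lower bounds of Tsybakov (2003) and Rigollet (2012).
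\end{rema}

\section{Conclusion}

Under Conditions \ref{c1}--\ref{c4} with $\kappa_n=O(1)$ and $M\to\infty$, multifold CV model averaging is asymptotically optimal down to the smallest order of oracle risk at which any weight choice can have this guarantee. That order depends on the exponential family and the range only through the convexity index. We have not shown that the term $\Delta_n$ is necessary when it exceeds $\psi_n$. Unbounded linear predictors and noncanonical links are also not covered.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

\subsection*{S.1\quad Notation and Standard Facts}

Throughout, $n$ is large. On $\Theta'$, the function $b''$ is bounded above and away from zero, and $b'''$ is bounded. So for $u,u'$ with coordinates in $\Theta'$,
\begin{equation}\label{quad}
\LL(u)\asymp\|u-\eta\|^2,\qquad |\LL(u')-\LL(u)|\le C\|u'-u\|(\|u-\eta\|+\|u'-u\|).
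\end{equation}
The fits depend only on column spaces, so we take the columns of $Z_k$ to be orthonormal. Its rows then satisfy $\|z_{ki}\|^2\le CD_k/n$. Let $Z_{k,I}$ consist of the rows in the fold $I$, and put $g_{k,I}=\sum_{i\in I}z_{ki}\{\mu_i-b'(\eta^0_{ki})\}$. The two quantities in Condition \ref{c3} are $\|Z_{k,I}\|^2$ and $\|g_{k,I}\|^2$. The pseudo-true vector satisfies the score equation
\begin{equation}\label{score}
Z_k^\T\{b'(\eta_k^0)-\mu\}=0 .
\end{equation}

Put $\delta_k=\eta_k^0-\eta$, $H_k=Z_k^\T\mathrm{diag}\{b''(\eta_k^0)\}Z_k$ and $A_k=Z_kH_k^{-1}Z_k^\T$. Let $A_k^\circ$ be $A_k$ with the diagonal blocks of all folds set to zero. For $v\in\mathbb R^M$, let $\delta(v)$, $A(v)$ and $A^\circ(v)$ be the corresponding linear combinations. Define
$$
\zeta(v)=\delta(v)+A(v)\eps,\qquad R^*(v)=E\|\zeta(v)\|^2\asymp\|\delta(v)\|^2+\|A(v)\|_F^2,\qquad \xi_n^*=\inf_{w\in\W}R^*(w).
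$$
The $D_k$ nonzero eigenvalues of $A_k$ lie in $[c,C]$, and $\mathrm{tr}(A_kA_l)\ge0$. Therefore
\begin{equation}\label{var}
R^*(w)\ge\|\delta(w)\|^2+c\sum_kw_k^2D_k,\qquad w\in\W .
\end{equation}

The $\eps_i$ are independent, centered and uniformly sub-exponential. For a fixed vector $v$, a fixed symmetric matrix $S$ and $t\ge1$, each of the following holds with probability at least $1-2e^{-t}$:
\begin{align}
|v^\T\eps|&\le C(t^{1/2}\|v\|+t\|v\|_\infty),\label{bern}\\
|\eps^\T S\eps-E\eps^\T S\eps|&\le C\big(t^{1/2}\|S\|_F+t\|S\|+t^{3/2}\max_i\|S_{i\cdot}\|+t^2\max_{i,j}|S_{ij}|\big).\label{hw}
\end{align}
The first is Bernstein's inequality. The second is the Hanson--Wright inequality of G\"otze, Sambale and Sinulis (2021). Call $S$ \emph{regular} if $\|S\|\le C$, its rows have norm at most $C(D/n)^{1/2}$, and its entries are at most $CD/n$ in absolute value. Since $D=O(n^{1/2})$, the bound \eqref{hw} is at most $C(t^{1/2}\|S\|_F+t)$ when $S$ is regular and $t\le n^{1/2}$.

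We also use the following localization fact.
\begin{quote}
(N) Let $F$ be convex, with $\|\nabla F(x)\|\le\rho$ for some $\rho>0$. Suppose that the eigenvalues of $\nabla^2F$ are at least $c_0$ on the ball of radius $3\rho/c_0$ about $x$. Then $F$ has a unique minimizer, and it lies inside that ball.
\end{quote}
Indeed, Taylor's formula gives $F>F(x)$ on the boundary of the ball.

\subsection*{S.2\quad Cancellation of Biases}

\begin{lemm}\label{geometry}
Under Condition \ref{c1}, every $w\in\W$ satisfies
$$
\sum_kw_k\|\delta_k\|^2\le Cn^{1-1/\nu}\|\delta(w)\|^{2/\nu},
$$
where the right side means $Cn$ if $\nu=\infty$.
\end{lemm}

\begin{proof}
The case $\nu=\infty$ follows from boundedness. Let $[\theta,u]$ denote the segment between $\theta$ and $u$, in either order. The Taylor remainder $\Gamma(\theta,u)=G(u)-G(\theta)-G'(\theta)(u-\theta)$ has the two forms
\begin{equation}\label{Gamma}
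\Gamma(\theta,u)=\int_{[\theta,u]}|u-x|\gamma(x)\,dx=\{b'(u)-b'(\theta)\}(1,u)^\T-b''(\theta)(u-\theta)(1,\theta)^\T .
\end{equation}
Let $\bar E$ denote averaging over $(\theta,u)=(\eta_i,\eta^0_{ki})$ with weights $w_k/n$, and write $d=|u-\theta|$. Both the constant vector and $\eta_k^0$ belong to the $k$th column space. So \eqref{score} gives $\bar E[\{b'(u)-b'(\theta)\}(1,u)]=0$, and
$$
\|\bar E\Gamma\|=\Big\|n^{-1}\sum_ib''(\eta_i)\delta_i(w)(1,\eta_i)^\T\Big\|\le Cn^{-1/2}\|\delta(w)\| .
$$
It therefore suffices to prove
\begin{equation}\label{goal}
\bar Ed^2\le C\|\bar E\Gamma\|^{2/\nu}.
\end{equation}
In case (i) of Definition \ref{index}, $\lambda^\T\Gamma\ge cd^2$, and \eqref{goal} follows.

In case (iii), choose the sign of $\lambda_\perp$ so that $\nu=2+j_-$. Put $\Gamma_1=\lambda^\T\Gamma\ge0$ and $\Gamma_2=\lambda_\perp^\T\Gamma$. We claim that
\begin{equation}\label{pointwise}
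cd^2\le\Gamma_2+C\Gamma_1^{2/\nu}\quad\text{on }\Theta^2 .
\end{equation}
Choose $r_0>0$ such that $\gamma_2\ge c$ within distance $2r_0$ of $\mathcal Z_+$. If $[\theta,u]$ lies in this neighborhood, then $\Gamma_2\ge cd^2/2$ and the claim holds.

Otherwise $[\theta,u]$ contains a segment of length $\min(d,r_0)\ge cd$ at distance at least $r_0$ from $\mathcal Z_+$. On this segment, $\gamma_1(x)\ge c\,\mathrm{dist}(x,\mathcal Z_-)^{j_-}$. Delete the points within $c'd$ of the finite set $\mathcal Z_-\cup\{u\}$. For a small constant $c'$, at least half of the segment remains, and there $|u-x|\gamma_1(x)\ge cd^{1+j_-}$. Thus $\Gamma_1\ge cd^\nu$. Since $|\Gamma_2|\le Cd^2$, the claim holds with a large enough $C$.

Averaging \eqref{pointwise} and using Jensen's inequality gives $c\bar Ed^2\le\bar E\Gamma_2+C(\bar E\Gamma_1)^{2/\nu}$. As $\Gamma$ is bounded, this proves \eqref{goal}.
\end{proof}

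\subsection*{S.3\quad Expansion of the Fits}

\begin{lemm}\label{expansion}
Under Conditions \ref{c1}--\ref{c4}, there is an event $\Omega_n$ of probability at least $1-n^{-1}$ on which the following holds. All unconstrained full-sample and leave-fold-out estimates exist, are unique, and have fitted values in $\Theta'$. Moreover, for every $k$,
\begin{align}
\|\hat\eta_k-\eta_k^0-A_k\eps\|^2+\|\tilde\eta_k-\hat\eta_k\|^2&\le C\Delta_n,\label{ea}\\
|\eps^\T(\tilde\eta_k-\eta_k^0)-\eps^\T A_k^\circ\eps|&\le C(\kappa_nD_k)^{1/2},\label{eb}\\
\|A_k\eps\|^2+|\eps^\T A_k^\circ\eps|&\le Cn^{1/2}.\label{ec}
\end{align}
\end{lemm}

\begin{proof}
We drop the index $k$ except in $D_k$. Put $\tau=(m+D)\ell^2/n$ and $\bar\tau=\min(\tau,1)$. Then $\kappa_n=\tau\ell^2D$, $\|Z_I\|^2\le C\bar\tau$, and $\ell^2D/n\to0$. Let $s=Z^\T\eps$ and $s_I=\sum_{i\in I}z_i\eps_i$.

\emph{Step 1: the event.} Let $\Omega_n$ be the event that, for all $k$ and $I$,
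\begin{gather*}
\|s\|^2+\sum_I\|s_I\|^2\le C(D_k+\ell),\qquad \|s_I\|^2\le C\ell^2D/K,\\
\|A\eps\|_\infty\le C(\ell D/n)^{1/2},\qquad \Big|\sum_Is_I^\T H^{-1}g_I\Big|\le C\ell(\tau D_k)^{1/2}.
\end{gather*}
These follow from \eqref{bern} and \eqref{hw} with $t=3\ell$, by a union bound over $O(nM)$ events. For the first, $P$ and its block-diagonal part are regular, with trace and squared Frobenius norm at most $D_k$. For the second, all four norms of $P_{II}$ in \eqref{hw} are at most $\mathrm{tr}(P_{II})\le CD/K$. For the third, $A$ is regular. The fourth concerns a linear form in $\eps$ whose coefficient vector has blocks $Z_IH^{-1}g_I$. By Condition \ref{c3}, this vector has squared norm at most $C\tau\ell D_k$ and entries bounded by $C(\tau D_k)^{1/2}$.

We now work on $\Omega_n$. The first inequality gives \eqref{ec}, because
\begin{equation}\label{Acirc}
\eps^\T A^\circ\eps=s^\T H^{-1}s-\sum_Is_I^\T H^{-1}s_I .
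\end{equation}

\emph{Step 2: the full fit.} Let $F(\beta)=\sum_i\{b(\eta_i^0+z_i^\T\beta)-y_iz_i^\T\beta\}$. By \eqref{score} and Taylor's formula,
$$
\|\nabla F(H^{-1}s)\|\le C\|A\eps\|_\infty\|A\eps\|\le C\ell(DD_k/n)^{1/2}.
$$
Moving $\beta$ by a constant multiple of this amount changes each fitted value by at most $C\ell(D/n)^{1/2}=o(1)$, since $DD_k=O(n)$. So the fitted values stay in $\Theta'$, and (N) applies. We obtain $\hat\eta=\eta^0+Z\hat\beta$, where
\begin{equation}\label{full}
\hat\beta=H^{-1}s+\varrho,\qquad \|\varrho\|^2\le C\bar\tau D_k,\qquad \|\hat\beta\|^2\le C\ell D_k,\qquad \|Z\hat\beta\|_\infty\le C\ell(D/n)^{1/2}.
\end{equation}

\emph{Step 3: deleting a fold.} Let $F_I$ be $F$ without the terms in $I$. Then
$$
\nabla F_I(\hat\beta)=s_I+g_I-d_I,\qquad d_I=\sum_{i\in I}z_i\{b'(\hat\eta_i)-b'(\eta_i^0)\}.
$$
By \eqref{full}, $\|d_I\|^2\le C\ell^2D/K$ and $\sum_I\|d_I\|^2\le C\bar\tau\ell D_k$. Thus $\|\nabla F_I(\hat\beta)\|\le C\ell(D/K)^{1/2}$. A move of this order changes each fitted value by at most $C\ell D/(nK)^{1/2}$. This is $o(1)$ by Condition \ref{c4}, and it is also at most $C\tau^{1/2}$. Since $\|Z_I\|^2\le1-c$, the Hessian of $F_I$ is bounded below on the corresponding ball. By (N), $F_I$ has its unique minimizer $\hat\beta_I$ in that ball, and
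\begin{equation}\label{del}
\hat\beta_I-\hat\beta=-\bar H_I^{-1}(s_I+g_I-d_I),
\end{equation}
where $\bar H_I$ is the average Hessian of $F_I$ between $\hat\beta$ and $\hat\beta_I$. Along this segment the fitted values are within $C\tau^{1/2}$ of $\eta^0$, and the deleted rows contribute at most $C\bar\tau$ to $H$ in operator norm. Hence $\|\bar H_I^{-1}\|\le C$ and $\|\bar H_I^{-1}-H^{-1}\|\le C\tau^{1/2}$.

\emph{Step 4: conclusion.} We have $\sum_I(\|s_I\|^2+\|g_I\|^2)\le C\ell D_k$. So \eqref{del} gives
$$
\|\tilde\eta-\hat\eta\|^2=\sum_I\|Z_I(\hat\beta_I-\hat\beta)\|^2\le C\bar\tau\ell D .
$$
Together with \eqref{full} and $\bar\tau\ell D\le\min\{\kappa_n,(D\kappa_n)^{1/2}\}\le\Delta_n$, this proves \eqref{ea}. Finally, $\eps^\T(\tilde\eta-\eta^0)=\sum_Is_I^\T\hat\beta_I$. By \eqref{Acirc}--\eqref{del}, the difference in \eqref{eb} equals
$$
s^\T\varrho-\sum_Is_I^\T H^{-1}g_I-\sum_Is_I^\T(\bar H_I^{-1}-H^{-1})(s_I+g_I)+\sum_Is_I^\T\bar H_I^{-1}d_I .
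$$
By Step 1 and the Cauchy--Schwarz inequality, each of the four terms has absolute value at most $C\tau^{1/2}\ell D_k\le C(\kappa_nD_k)^{1/2}$.
\end{proof}

\subsection*{S.4\quad Uniform Control over the Weights}

Define the bilinear and linear forms
$$
X(v,v')=\zeta(v)^\T\zeta(v')-E\{\zeta(v)^\T\zeta(v')\},\qquad Y(v)=\eps^\T\delta(v)+\eps^\T A^\circ(v)\eps .
$$

\begin{lemm}\label{uniform}
Under Conditions \ref{c1}--\ref{c4}, for any deterministic sequence $r\ge\psi_n$,
$$
\sup_{w\in\W}\frac{|X(w,w)|+|Y(w)|}{R^*(w)+r}=O_p\{(\psi_n/r)^{1/2}\}.
$$
\end{lemm}

\begin{proof}
\emph{Step 1: fixed vectors.} Let $\|v\|_1,\|v'\|_1\le1$ and $t\ge1$. We show that on $\Omega_n$, outside an event of probability at most $10e^{-t}$,
\begin{equation}\label{pair}
|X(v,v')|+|Y(v)|\le C\big[t+t^{1/2}\{R^*(v)+R^*(v')\}^{1/2}\big].
\end{equation}
The term $\eps^\T\delta(v)$ is handled by \eqref{bern}, since $\|\delta(v)\|_\infty\le C$. The other terms are $\delta(v)^\T A(v')\eps$, $\delta(v')^\T A(v)\eps$, the centered version of $\eps^\T A(v)A(v')\eps$, and $\eps^\T A^\circ(v)\eps$, which has mean zero.

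Suppose first that $t\le n^{1/2}$. The matrix $A^\circ(v)$ and the symmetric part of $A(v)A(v')$ are regular, with Frobenius norms at most $C\|A(v)\|_F$. So \eqref{hw} bounds the quadratic terms. For the linear terms we use \eqref{bern} and
$$
t\|A(v')\delta(v)\|_\infty\le Ct(D/n)^{1/2}\|\delta(v)\|\le Ct^{1/2}\|\delta(v)\|.
$$
If $t>n^{1/2}$, then \eqref{ec} shows that $\|A(v)\eps\|^2$, $\|A(v')\eps\|^2$ and $|\eps^\T A^\circ(v)\eps|$ are at most $Ct$. Also $|E\eps^\T A(v)A(v')\eps|\le CD\le Ct$. The Cauchy--Schwarz inequality then gives \eqref{pair}.

In each of the next two steps, we apply \eqref{pair} with $t=x\psi_n$ to all pairs from a set of at most $e^{C\psi_n}$ points. The total failure probability is at most $n^{-1}+10e^{-(x-2C)\psi_n}$. The second term is small for a large constant $x$.

\emph{Step 2: $M\le n^a$.} Here $\psi_n=M$. Consider the norm $\|v\|_*=\max[\|v\|_1,\{R^*(v)/r\}^{1/2}]$ on $\mathbb R^M$. Its unit ball has a $1/4$-net with at most $9^M$ points. On the net, \eqref{pair} gives the bound $Cx(Mr)^{1/2}$. The supremum of a linear or bilinear form over the unit ball is at most twice its maximum absolute value over the net. For $w\in\W$ we have $1\le\|w\|_*^2\le\{R^*(w)+r\}/r$, so homogeneity gives the result.

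\emph{Step 3: $M>n^a$.} Here $\psi_n=n^aL^{1-a}$. Let $N=\lceil(n/L)^a\rceil$, and consider the points of $\W$ whose coordinates are multiples of $1/N$. Their number is at most $\{e(1+M/N)\}^N\le e^{C\psi_n}$.

Given $w\in\W$, let $Nv$ and $Nv'$ be independent multinomial vectors with parameters $N$ and $w$. Let $E'$ denote expectation over them. Then $X(w,w)=E'X(v,v')$ and $Y(w)=E'Y(v)$. Since $R^*$ is a nonnegative quadratic form, Lemma \ref{geometry} gives
$$
E'R^*(v)\le R^*(w)+\frac CN\sum_kw_k(\|\delta_k\|^2+D_k)\le R^*(w)+\frac CN\big\{n^{1-1/\nu}R^*(w)^{1/\nu}+D\big\}.
$$
The definition of $a$ gives $(1-a)(1-1/\nu)=a$, and so $n^{1-1/\nu}/N\le\psi_n^{1-1/\nu}$. Also $N\psi_n\ge n^{2/3}\ge D$. Hence $E'R^*(v)\le C\{R^*(w)+\psi_n\}$. Averaging \eqref{pair} and using Jensen's inequality, we get, simultaneously for all $w\in\W$,
$$
|X(w,w)|+|Y(w)|\le Cx\psi_n^{1/2}\{R^*(w)+\psi_n\}^{1/2}\le Cx(\psi_n/r)^{1/2}\{R^*(w)+r\}.
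$$
This completes the proof.
\end{proof}

\subsection*{S.5\quad Proofs of Theorem \ref{upper} and Corollary \ref{spline}}

\begin{proof}[Proof of Theorem \ref{upper}]
By \eqref{ea} and convexity, on $\Omega_n$,
\begin{equation}\label{close}
\sup_{w\in\W}\big\{\|\hat\eta(w)-\eta-\zeta(w)\|^2+\|\tilde\eta(w)-\hat\eta(w)\|^2\big\}\le C\Delta_n .
\end{equation}
Off $\Omega_n$ we have $KL(w)\le Cn$. So \eqref{quad} gives $\xi_n\le C(\xi_n^*+\Delta_n+1)$, and the hypothesis implies $\xi_n^*\ge c\xi_n$. From here on we use only that
$$
\rho_n=\{(\psi_n+\Delta_n)/\xi_n^*\}^{1/2}\to0 .
$$
Lemma \ref{uniform} with $r=\xi_n^*$ shows that, uniformly in $w\in\W$,
$$
\|\zeta(w)\|^2=R^*(w)\{1+O_p(\rho_n)\},\qquad Y(w)=O_p(\rho_n)R^*(w).
$$
With \eqref{quad} and \eqref{close}, this gives $KL(w)\asymp\|\hat\eta(w)-\eta\|^2\asymp R^*(w)$ for all $w$, with probability tending to one.

For a random variable $C_y$ that does not depend on $w$,
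$$
-\phi\,CV(w)=C_y+\LL(\tilde\eta(w))-\eps^\T\{\tilde\eta(w)-\eta\}.
$$
By \eqref{quad} and \eqref{close}, $\LL(\tilde\eta(w))=\phi KL(w)+O_p(\rho_n)R^*(w)$ uniformly in $w$. By \eqref{eb}, \eqref{var} and the Cauchy--Schwarz inequality, on $\Omega_n$,
\begin{align*}
|\eps^\T\{\tilde\eta(w)-\eta\}-Y(w)|&\le C\kappa_n^{1/2}\sum_kw_kD_k^{1/2}
\le C\min\big[(D\kappa_n)^{1/2},\{M\kappa_nR^*(w)\}^{1/2}\big]\\
&\le C\big[\Delta_n+\{\Delta_nR^*(w)\}^{1/2}\big]\le C\rho_nR^*(w).
\end{align*}
Therefore $-CV(w)-C_y/\phi=KL(w)\{1+O_p(\rho_n)\}$ uniformly in $w$. Comparing this identity at $\hat w$ and at a minimizer of $KL$ proves the first assertion. If $\kappa_n=O(1)$, then $\Delta_n\le C\min(M,n^{1/4})\le C\psi_n$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{spline}]
Let $\pi$ be the total weight that $w$ gives to candidates with $D_k\ge J_n$. If $\pi<1$, the distance assumption and Condition \ref{c1} give $\|\delta(w)\|\ge(c-C\pi)n^{1/2}$. So in all cases either $\|\delta(w)\|^2\ge c'n$ or $\pi\ge c'$. Since $\sum_kw_k^2D_k\ge\pi^2J_n/M$, \eqref{var} yields $\xi_n^*\ge c\min(n,J_n/M)$. Now $\Delta_n=O(\psi_n)$, $\psi_n\le M$ and $\psi_n=o(n)$. Thus $\rho_n\to0$, and the preceding proof applies.
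\end{proof}

\subsection*{S.6\quad Proof of Theorem \ref{lower}}

We interpret $h^\infty$ and $1/\infty$ as zero.

\emph{Step 1: a distribution for one observation.} We show that for every small $h>0$ there is a finitely supported pair $(\vartheta,V)$ with the following properties. If $\sigma$ is an independent uniform sign and $U=V+h\sigma$, then
\begin{equation}\label{one}
E[\{b'(U)-b'(\vartheta)\}(1,U)]=0,\qquad |V-\vartheta|\le Ch^\nu,\qquad \mathrm{var}(V)\ge c,\qquad V\pm2h\in\Theta .
\end{equation}
Let $(\vartheta,V)=(t_l,v_l)$ with probability $p_l$, and put
$$
\bar\gamma(v)=\tfrac12\{G(v+h)+G(v-h)\}-G(v)=\tfrac12\int_{-h}^h(h-|x|)\gamma(v+x)\,dx .
$$
The first requirement in \eqref{one} is equivalent to
\begin{equation}\label{system}
\sum_lp_l\{b'(t_l)-b'(v_l)\}(1,v_l)^\T=\sum_lp_l\bar\gamma(v_l).
\end{equation}

If $\nu=2$, take two distinct interior points $v_1,v_2$ of $\Theta$ with equal probabilities. If $2<\nu<\infty$, take $v_1$ and $v_2$ within $2h$ of zeros of largest multiplicity in $\mathcal Z_+$ and $\mathcal Z_-$, with $v_l\pm2h\in\Theta$. Then $\lambda^\T\bar\gamma(v_l)=O(h^\nu)$, while the two numbers $\lambda_\perp^\T\bar\gamma(v_l)$ have exact order $h^2$ and opposite signs. Choose $p_1,p_2\ge c$ so that these two numbers cancel. In both cases the right side of \eqref{system} is $O(h^\nu)$. The system is linear in the two unknowns $b'(t_l)-b'(v_l)$ and has a bounded inverse. Since $b''\ge c$, it has a solution with $t_l=v_l+O(h^\nu)$.

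If $\nu=\infty$, the separation theorem shows that the origin is interior to the convex hull of $\gamma(\Theta)$. It is then interior to the convex hull of finitely many $\gamma(v_l)$, with distinct $v_l$ interior to $\Theta$. Since $2\bar\gamma(v_l)/h^2\to\gamma(v_l)$ as $h\to0$, for small $h$ there are probabilities with $\sum_lp_l\bar\gamma(v_l)=0$. Every $p_l$ stays bounded away from one because $\gamma(v_l)\ne0$. Taking $t_l=v_l$ gives \eqref{one}.

\emph{Step 2: the design.} Let $\alpha\in(0,1)$ be a small constant, to be fixed at the end. The constants $c$ and $C$ do not depend on $\alpha$, although the required size of $n$ may. Write $\psi=\psi_n$, and note that $\log M=o(\psi)$, $\psi=o(n)$ and $\psi\le(nL)^{1/2}\le C(n\log M)^{1/2}$. Put
$$
h=\alpha(\psi/n)^{1/(2\nu)},\qquad q=\alpha(L/n)^{1/2},\qquad N=\lfloor\psi/(16L)\rfloor .
$$
Then $N\to\infty$ and $16N\le\min(M,n^a)$. Since $\psi\le n^aL^{1-a}$, we also have $Nq/h\le1/16$.

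By the sparse Varshamov--Gilbert lemma (Massart, 2007, Lemma 4.10), there is a family $\mathcal A$ of $N$-element subsets of $\{1,\ldots,M-1\}$, with pairwise symmetric differences of size at least $N/2$, such that $\log|\mathcal A|\ge cN\log(M/N)$. After discarding members if necessary, $c\psi\le\log|\mathcal A|\le\psi$.

Draw independent copies $(\vartheta_i,V_i)$, $i\le n$, and from now on write $\vartheta$ and $V$ for the resulting vectors. Draw independent vectors $\sigma_0,\ldots,\sigma_{M-1}$ of $n$ uniform signs. Candidate $k$ has an intercept and the covariate $x_k$, where
$$
x_k=V+h\sigma_k\quad(1\le k<M),\qquad x_M=\vartheta .
$$
The set $\mathcal H_n$ consists of the vectors
$$
\eta^\omega=\vartheta+q\sum_{l\in\omega}\sigma_l+\alpha^2(\psi/n)^{1/2}\sigma_0,\qquad \omega\in\mathcal A .
$$
They are linear in the covariates $x_1,\ldots,x_M,V,\sigma_0$. Every coordinate of $\eta^\omega$ and of $x_k$ is within $h$ of the corresponding $V_i$. So it lies in $\Theta$, at distance at least $h$ from the endpoints.

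With probability tending to one, the design has the following three properties.
\begin{enumerate}
\item[(a)] Each $x_k$ has empirical variance at least $c$.
\item[(b)] For $1\le k\le M$ and $0\le l<M$ with $l\ne k$, the quantities
$$
\sum_i\{b'(x_{ki})-b'(\vartheta_i)\}(1,x_{ki}),\qquad \sum_i\sigma_{li}b''(\vartheta_i)(1,x_{ki}),\qquad \sigma_0^\T(x_k-\vartheta),
$$
and also $\sigma_0^\T\sigma_l$ for $l\ge1$, have norm at most $C(n\log M)^{1/2}$.
\item[(c)] $\|\sum_{l\in\omega}\sigma_l-\sum_{l\in\omega'}\sigma_l\|^2\asymp nN$ for all distinct $\omega,\omega'\in\mathcal A\cup\{\emptyset\}$.
\end{enumerate}
Property (a) follows from $\mathrm{var}(V_i)\ge c$ and $\|x_k-V\|_\infty\le h$. In (b) there are $O(M^2)$ sums of bounded independent terms, which are centered by \eqref{one} or by symmetry, so Hoeffding's inequality applies. In (c), the squared norm divided by $|\omega\triangle\omega'|$ is a sum of $n$ independent, uniformly sub-exponential variables with mean one. It lies in $[n/2,2n]$ with probability at least $1-2e^{-cn}$, and there are $e^{o(n)}$ pairs. We fix a design satisfying (a)--(c).

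\emph{Step 3: verification of the conditions.} Let $\eta=\eta^\omega$. Boundedness and (a) give Condition \ref{c2}. By (c), $\|\eta-\vartheta\|^2\le C\psi$. Expand $b'(\eta_i)$ about $\vartheta_i$, and use (b) and $Nq\le1$. This gives
$$
\Big\|\sum_i\{b'(x_{ki})-b'(\eta_i)\}(1,x_{ki})\Big\|\le C\{(n\log M)^{1/2}+nq+\psi\}\le C(n\log M)^{1/2},
$$
where $nq$ accounts for the term $l=k$ and $\psi$ for the Taylor remainder. So, in orthonormal coordinates on the $k$th model, the gradient of $\LL$ at $x_k$ has norm at most $C(\log M)^{1/2}$. By (N), $\eta_k^0$ exists, and
$$
\|\eta_k^0-x_k\|^2\le C\log M,\qquad \|\eta_k^0-x_k\|_\infty\le C(n^{-1}\log M)^{1/2}=o(h).
$$
This proves Condition \ref{c1}. With $D=2$ and $m=1$, Condition \ref{c4} holds and $\kappa_n\to0$. Condition \ref{c3} follows from Proposition \ref{folds}.

\emph{Step 4: the oracle.} Applying \eqref{bern} to the $2M$ basis vectors and integrating the tail gives $E\max_k\|A_k\eps\|^2\le C\log M$. By Lemma \ref{expansion} and Step 3,
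\begin{equation}\label{nearx}
E\max_k\|\hat\eta_k-x_k\|^2\le C\log M=o(\psi).
\end{equation}
Write $x(w)=\sum_kw_kx_k$. Give weight $q/h$ to each $k\in\omega$ and the remaining weight to candidate $M$. For this $w$,
$$
\|x(w)-\eta\|\le\|V-\vartheta\|+\alpha^2\psi^{1/2}\le C\alpha^2\psi^{1/2}.
$$
On the other hand, (b) shows that every $w\in\W$ satisfies
$$
\|x(w)-\eta\|\ge n^{-1/2}|\sigma_0^\T\{x(w)-\eta\}|\ge\alpha^2\psi^{1/2}-C(\log M)^{1/2}.
$$
By \eqref{quad} and \eqref{nearx}, it follows that $\xi_n\asymp\alpha^4\psi$, which completes the proof of (i). It also follows that
\begin{equation}\label{oracle}
\min_{\eta\in\mathcal H_n}P_\eta\Big\{\inf_{w\in\W}KL(w)\le C\alpha^4\psi\Big\}\to1 .
\end{equation}

\emph{Step 5: arbitrary weights.} By (c), $\|\eta^\omega-\eta^{\omega'}\|^2\asymp\alpha^2\psi$ for $\omega\ne\omega'$. The pairwise KL divergences of the data distributions are thus at most $C\alpha^2\psi$. By Fano's inequality, every estimator of $\omega$ has maximal error probability at least $1-(C\alpha^2\psi+\log2)/(c\psi)$. This exceeds $3/4$ for small $\alpha$ and large $n$. Apply this to the member of $\mathcal H_n$ nearest to $\hat\eta(\check w)$. By \eqref{quad},
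$$
\max_{\eta\in\mathcal H_n}P_\eta\{KL(\check w)\ge c\alpha^2\psi\}\ge3/4 .
$$
Combining this with \eqref{oracle}, and choosing $\alpha$ so that $c\alpha^2\ge TC\alpha^4$, proves (ii). \qed

\subsection*{S.7\quad Proofs of Propositions \ref{folds} and \ref{families}}

\begin{proof}[Proof of Proposition \ref{folds}]
For every partition, $\|Z_{k,I}\|^2\le CmD/n$ and $\|g_{k,I}\|^2\le Cm^2D_k/n$. Since $D\ell/n\to0$, this settles the case $m\le\ell$.

In a uniformly random partition, each fold is a sample without replacement. The matrix $\sum_{i\in I}z_{ki}z_{ki}^\T$ has mean $K^{-1}$ times the identity, and its summands have norm at most $B_0=CD/n$. The matrix Chernoff bound for sampling without replacement (Tropp, 2011, Theorem 2.2) gives, for $x\ge0$,
$$
P\{\|Z_{k,I}\|^2\ge(1+x)/K\}\le D\{e^x/(1+x)^{1+x}\}^{1/(KB_0)}.
$$
Take $x=1/2+C'KB_0\ell$ with $C'$ large. Then $\|Z_{k,I}\|^2\le3/(2K)+CD\ell/n$ with probability at least $1-e^{-3\ell}$. This bound is at most $3/4+o(1)$.

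The vector $g_{k,I}$ is a sum of $m$ draws from a population of vectors with norms at most $C(D_k/n)^{1/2}$. The population mean is zero by \eqref{score}. For draws with replacement, the Hilbert space Hoeffding inequality (Pinelis, 1994) gives $E\exp\{K\|g_{k,I}\|^2/(CD_k)\}\le2$. Sampling without replacement does not increase the expectation of a convex function of the sum (Hoeffding, 1963, Theorem 4; see Gross and Nesme, 2010, for vector values). So $\|g_{k,I}\|^2\le CD_k\ell/K$ with probability at least $1-2e^{-3\ell}$. A union bound over the $MK\le e^\ell$ pairs $(k,I)$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{families}]
For the normal family, $\gamma=(0,2)^\T$. The other families in (i) have $b'''>0$. In all these cases $\nu=2$.

For the Bernoulli family, $b'''(u)=-b''(u)\tanh(u/2)$, so
$$
\lambda^\T\gamma(u)=b''(u)\{2\lambda_2-(\lambda_1+\lambda_2u)\tanh(u/2)\}.
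$$
If $\theta_-\ge0$, this is positive on $\Theta$ for $\lambda=(-\theta_+,1)^\T$. The case $\theta_+\le0$ is symmetric.

Now let $\theta_-<0<\theta_+$. If $\lambda\ne0$ and $\lambda^\T\gamma\ge0$ near $u=0$, then $\lambda_2>0$. So we may take $\lambda=(-t,1)^\T$, and for $u\ne0$,
$$
\lambda^\T\gamma(u)=b''(u)\tanh(u/2)\{t-\varphi(u)\}.
$$
We have $\varphi'>0$ on each half-line. Hence $\lambda^\T\gamma\ge0$ on $\Theta$ if and only if $\varphi(\theta_+)\le t\le\varphi(\theta_-)$, and $\lambda^\T\gamma>0$ on $\Theta$ if and only if both inequalities are strict. This gives $\nu=2$ when $\varphi(\theta_+)<\varphi(\theta_-)$, and $\nu=\infty$ when $\varphi(\theta_+)>\varphi(\theta_-)$. In the case of equality, the only zeros are the two endpoints and both are simple, so $\nu=3$.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{al} Ando, T. and Li, K.-C. (2017). A weight-relaxed model averaging approach for high-dimensional generalized linear models. \emph{Ann. Statist.} 45, 2654--2679.
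\bibitem{be} Bellec, P. C. (2018). Optimal bounds for aggregation of affine estimators. \emph{Ann. Statist.} 46, 30--59.
\bibitem{ch} Chen, Z., Liao, J., Xu, W. and Yang, Y. (2022). Multifold cross-validation model averaging for generalized additive partial linear models. arXiv preprint, December 2022.
\bibitem{gs} G\"otze, F., Sambale, H. and Sinulis, A. (2021). Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables. \emph{Electron. J. Probab.} 26; arXiv:1903.05964.
\bibitem{gn} Gross, D. and Nesme, V. (2010). Note on sampling without replacing from a finite collection of matrices. arXiv:1001.2738.
\bibitem{ha} Hansen, B. E. (2007). Least squares model averaging. \emph{Econometrica} 75, 1175--1189.
\bibitem{hr} Hansen, B. E. and Racine, J. S. (2012). Jackknife model averaging. \emph{J. Econometrics} 167, 38--46.
\bibitem{ho} Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 13--30.
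\bibitem{li} Li, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: discrete index set. \emph{Ann. Statist.} 15, 958--975.
\bibitem{ma} Massart, P. (2007). \emph{Concentration Inequalities and Model Selection}. Springer.
\bibitem{pe} Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.
\bibitem{pl} Peng, J., Li, Y. and Yang, Y. (2025). On optimality of Mallows model averaging. \emph{J. Amer. Statist. Assoc.} 120.
\bibitem{pi} Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22, 1679--1706.
\bibitem{ri} Rigollet, P. (2012). Kullback--Leibler aggregation and misspecified generalized linear models. \emph{Ann. Statist.} 40, 639--665.
\bibitem{tr} Tropp, J. A. (2011). Improved analysis of the subsampled randomized Hadamard transform. \emph{Adv. Adapt. Data Anal.} 3, 115--126.
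\bibitem{ts} Tsybakov, A. B. (2003). Optimal rates of aggregation. In \emph{Learning Theory and Kernel Machines}, 303--313. Springer.
\bibitem{wf} Wan, Z., Fang, F. and Jiang, B. (2025). High-dimensional model averaging via cross-validation. arXiv:2506.08451.
\bibitem{wl} Wang, L., Liu, X., Liang, H. and Carroll, R. J. (2011). Estimation and variable selection for generalized additive partial linear models. \emph{Ann. Statist.} 39, 1827--1851.
\bibitem{yz} Yu, D., Zhang, X. and Liang, H. (2025). Unified optimal model averaging with a general loss function based on cross-validation. \emph{J. Amer. Statist. Assoc.}; arXiv:2412.09804.
\bibitem{zh} Zhang, X. (2021). A new study on asymptotic optimality of least squares model averaging. \emph{Econometric Theory} 37, 388--407.
\bibitem{zy} Zhang, X., Yu, D., Zou, G. and Liang, H. (2016). Optimal model averaging estimation for generalized linear models and generalized linear mixed-effects models. \emph{J. Amer. Statist. Assoc.} 111, 1775--1790.
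\end{thebibliography}

\end{document}
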